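# Large Margins Without Small Networks: Tight Limits on Compressing Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Since the first margin bound for boosting, a large margin has been read as a sign that a big model can be replaced by a small one. We prove that this fails for deep ReLU networks, and we determine by how much. Margins are normalized by the $\ell_1$ path norm, which gives the usual margin for voting classifiers. We construct distributions on which a deep network gives every example margin exactly $\gamma$. On one of them, keeping half of the margin mean takes $2^{\Omega(1/\gamma)}$ neurons. On another, any noticeable advantage over guessing takes $(1/\gamma)^{\Omega(\log(1/\gamma))}$ neurons, whatever the weights and activations. The first exponent is tight up to logarithmic factors and the second up to a constant. We obtain matching bounds at every depth: compression to polynomial size is always possible exactly when the depth is $O(\log(1/\gamma))$. As a consequence, there are samples of $m$ points on which every network of nearly maximum margin generalizes and has $2^{\Omega(m^{1/3})}$ neurons.

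## 1 Introduction

Deep neural networks (DNNs) often predict well although they have many more parameters than training examples. Two explanations are prominent. One says that what matters is the margin, measured against the size of the weights [Bar98, NTS15, BFT17, GRS18]. The other says that the trained network is close to a much smaller one, whose parameters can be counted [AGNZ18, HJTW21].

For shallow models the two explanations agree. Schapire et al. [SFBL98] proved their margin bound by replacing a vote of margin $\gamma$ with about $1/\gamma^2$ sampled voters. Breiman's minimum margin bound [Bre99] and the margin distribution bounds of Gao and Zhou [GZ13] rest on the same step. Barron's theorem [Bar93] gives the corresponding statement for one hidden layer. Lyu, Wang and Zhou [LWZ22] carry margin distribution theory to DNNs, using the ratio of the margin's standard deviation to its mean. Their analysis assumes the noise stability conditions from which Arora et al. [AGNZ18] derive compression.

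This leaves a basic question. Does a good margin distribution, by itself, make a deep network compressible? If so, over-parameterization would only be a convenience for training. If not, margin theory covers networks that no small network can imitate.

In this paper, we answer the question for the $\ell_1$ normalization used in boosting and in [Bar98]. There are three contributions.

***Incompressibility.*** Margin $\gamma$ with zero variance can require width exponential in $1/\gamma$. If the margin is given up and only accuracy is kept, the required width can still be superpolynomial.

***Tightness.*** We prove matching upper bounds. At depth $d$, the worst-case size needed to keep the accuracy is
$$(1/\gamma)^{\Theta(\Lambda)},\qquad \Lambda=\log\Big(2+\frac{\min\{d,1/\gamma\}}{\log(1/\gamma)}\Big).$$

***Over-parameterization.*** Margin maximization on $m$ examples can generalize and yet be impossible, even within a factor of two, with fewer than $2^{\Omega(m^{1/3})}$ neurons.

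Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the bounds and Section 5 proves them. Section 6 treats finite samples, and Section 7 concludes.

## 2 Related work

Bartlett [Bar98] applied Maurey's sampling argument layer by layer. E and Wojtowytsch [EW20] used the same method to approximate a network of depth $d$ and unit path norm within $\epsilon$ by one with $(d/\epsilon)^{O(d)}$ weights. The survey [EMWW20] asks whether this deterioration with depth is intrinsic. Barron and Klusowski [BK19] sample whole paths, at the price of a factor that can grow with the width. Nakhleh and Nowak [NN26] bound the Rademacher complexity and metric entropy of deep variation spaces. Width-independent compressibility is also studied in [WWZ26]. We know of no earlier lower bound for these classes that is superpolynomial in the inverse margin.

On $m$ examples, $m+1$ neurons attain the maximum margin with one hidden layer [RSSZ07, WLLM19]. For deep networks with weight decay, $m(m+1)$ neurons per layer suffice [JGHG22]. Section 6 shows that no polynomial bound of this kind holds for the path norm.

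Several of our tools have earlier sources. The hard distributions use two-out-of-two secret sharing, and one counting step resembles the lower bound for universal trees [CDF+19]. We pass from coordinates to linear measurements by Lindeberg's replacement method. Lemma 4.7 borrows the idea of scaling an approximate complementarity condition from network flow algorithms [GT90]. It was also suggested by the expansion of optimal stopping values into nested expectations [CG18]. Lemma 4.8 is multilevel Monte Carlo [Gil08], which has been applied to nested expectations [SW23] and, in a related form, to two-layer networks [DG24].

## 3 Notations

Let $\mathcal D$ be a distribution on $[-1,1]^n\times\{\pm1\}$. The margin of a function $f$ at $(x,y)$ is $yf(x)$. Write
$$r(f)=\mathbb E[yf(x)],\qquad L_0(f)=\Pr[yf(x)\le0],\qquad \|f\|_{\mathcal D}^2=\mathbb E f(x)^2 .$$
On a sample, $\widehat r(f)$ is the margin mean and $\widehat L_\gamma(f)$ is the fraction of margins below $\gamma$. We write $\log$ for the binary logarithm, and $c,C$ for positive absolute constants.

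Let $\phi(z)=\max\{z,0\}$. A *network* is a finite acyclic graph whose sources carry $x_1,\dots,x_n$ and the constants $1$ and $0$. A unit $v$ computes
$$z_v=\sum_u w_{vu}o_u,\qquad o_v=\phi(z_v),$$
where $o_u$ is the value of an earlier unit or source. The output node takes a weighted sum without $\phi$. We use four measures.

- The *depth* is the largest number of units on a path.
- The *size* is the number of nonzero weights.
- The *input width* is the number of nodes that read some $x_i$ directly. It is at most the size. A network of input width $\rho$ has the form $G(Ax)$ with $A\in\mathbb R^{\rho\times n}$.
- The *path norm* is the sum, over all source-to-output paths, of the product of the absolute weights.

## 4 Large margins rather than small networks

We fix the normalization in Subsection 4.1, recall two known bounds in Subsection 4.2, and state our results in Subsection 4.3.

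### 4.1 Normalization assumption

**Assumption 4.1** (Normalized network). At every unit and at the output, $\sum_u|w_{vu}|\le1$.

Let $\mathcal F_d$ be the set of functions computed by normalized networks of depth at most $d$ and any width. Equivalently, $f\in\mathcal F_d$ is a finite convex combination of *atoms*. The atoms are $0$, $\pm1$, $\pm x_i$ and, when $d\ge1$, the functions $\pm\phi(g)$ with $g\in\mathcal F_{d-1}$. All are bounded by $1$. Let $\mathcal H_d\subset\mathcal F_d$ consist of the layered networks
$$W_{d+1}\phi(W_d\cdots\phi(W_1x))$$
whose rows have $\ell_1$ norm at most $1$. Their input width is at most the width of the first layer.

By homogeneity of $\phi$, a network divided by its path norm can be rescaled to a normalized one on the same graph [NTS15]. If the $x_i$ are outputs of base classifiers, $\mathcal F_0$ is the class of voting classifiers.

Putting spare weight on the source $0$, we may assume equality in Assumption 4.1. The *backward walk* moves from $v$ to $u$ with probability $|w_{vu}|$ and stops at a source.

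### 4.2 Existing results

The first result follows from the Rademacher bound of [GRS18, Theorem 2] by the standard symmetrization and margin arguments [KP02].

**Theorem 4.2.** Fix $\gamma,\delta\in(0,1)$ and put $\Delta=C\sqrt{(d+\ln(2n/\delta))/m}$. With probability at least $1-\delta$ over $m$ independent examples, every $f\in\mathcal H_d$ satisfies
$$|r(f)-\widehat r(f)|\le\Delta,\qquad L_0(f)\le\widehat L_\gamma(f)+\Delta/\gamma .$$

The second is layerwise sampling [Bar98, EW20]. Its short proof is recalled in Subsection 5.5.

**Theorem 4.3.** For $f\in\mathcal F_d$ and an integer $N\ge2$, there is a random normalized network $\hat f$ of size at most $2N^{d+1}$ with $\mathbb E(\hat f(x)-f(x))^2\le(d+1)^2/N$ for every $x$.

The sample size in Theorem 4.2 is linear in the depth, while the network size in Theorem 4.3 is exponential in it. We show that this gap is real.

### 4.3 Main results

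A layer that averages equal nonnegative numbers costs nothing in norm or margin. A small input-dependent threshold can turn such a layer into a logical gate. A deep network can therefore hold many potential gates cheaply and switch on only a few for each input. A replacement network must be ready for every choice. The next two lemmas measure the cost of this.

**Lemma 4.4.** Let $k\ge1$ and $T\ge2$ be integers, let $0<\gamma\le4^{-k-1}/T$, and put $n=4^{kT}+kT+1$. There are $\mathcal D$ and $f\in\mathcal H_{kT}$ with $yf(x)=\gamma$ almost surely, such that every normalized network $g$ of input width at most $\rho$, with $\rho\ge1$, satisfies
$$r(g)\le4\gamma\left(\frac{4(\log\rho+2k\log T)}{T}\right)^k .$$

**Lemma 4.5.** Let $k\ge0$ and $T,B\ge1$ be integers. Put $R=BT^k$ and $n=B4^{kT}+kT+1$. There are $\mathcal D$ and $f\in\mathcal H_{kT+1}$ with $yf(x)=4^{-k}/(70BT)$ almost surely, such that for every $\rho\ge1$, every $A\in\mathbb R^{\rho\times n}$ and every measurable $G$,
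$$L_0\big(x\mapsto G(Ax)\big)\ge\frac12-\frac{200\,\rho\ln(2nR)}{R^{1/3}} .$$

For the upper bounds we reduce the depth twice and then sample. The first reduction keeps the norm. The second trades norm for a much smaller depth. In both lemmas $0<\epsilon\le1/2$.

**Lemma 4.6.** For every $d$, each $f\in\mathcal F_d$ is uniformly within $\epsilon$ of a function in $\mathcal F_j$, where $j=O(\epsilon^{-1}\log(1/\epsilon))$.

**Lemma 4.7.** Each $f\in\mathcal F_d$ is uniformly within $\epsilon$ of a function in $2^j\mathcal F_j$, where
$$j=O\Big(\log\frac1\epsilon\cdot\log\Big(2+\frac d{\log(1/\epsilon)}\Big)\Big).$$

**Lemma 4.8.** For $f\in\mathcal F_j$ and an integer $i\ge0$, there is a random network $\hat f$ of size at most $2^{11(j+1)}8^i$ with $\mathbb E(\hat f(x)-f(x))^2\le4^{-i}$ for every $x$.

In the two main theorems, $d\ge1$, the margin $\gamma$ is below a small absolute constant, and
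$$D=\min\{d,1/\gamma\},\qquad \Lambda=\log\big(2+D/\log(1/\gamma)\big).$$

**Theorem 4.9** (Keeping the margin).

(a) If $D\ge C$, there are $n$, $\mathcal D$ and $f\in\mathcal F_d$ with $yf(x)=\gamma$ almost surely, such that every normalized network $g$, of any depth, with $r(g)\ge\gamma/2$ has input width at least $2^{cD}$.

(b) For every $n$, $\mathcal D$ and $f\in\mathcal F_d$, some normalized network $g$ of size at most $2^{CD\log^2(1/\gamma)}$ satisfies $\|f-g\|_{\mathcal D}\le\gamma/2$.

**Theorem 4.10** (Keeping the accuracy).

(a) There are $n$, $\mathcal D$ and $f\in\mathcal F_d$ with $yf(x)=\gamma$ almost surely, such that every measurable predictor $G(Ax)$ in which $A$ has at most $\gamma^{-c\Lambda}$ rows has error at least $\frac12-\gamma^{c\Lambda}$.

(b) For every $n$, $\mathcal D$ and $f\in\mathcal F_d$, some network $g$ of size at most $\gamma^{-C\Lambda}$ satisfies $\|f-g\|_{\mathcal D}\le\gamma/2$.

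If $yf(x)\ge\gamma$ almost surely, then $\|f-g\|_{\mathcal D}\le\gamma/2$ implies $r(g)\ge\gamma/2$ and $L_0(g)\le1/4$. So the two parts of each theorem concern the same task.

**Discussion.** The exponent $\Lambda$ stays bounded as $\gamma\to0$ exactly when $d=O(\log(1/\gamma))$. At unrestricted depth, $\Lambda=\Theta(\log(1/\gamma))$. Hence the worst-case error in approximating a network of unit path norm with $N$ weights is
$$2^{-\Theta(\sqrt{\log N})}.$$
No rate $N^{-a}$ holds uniformly in depth and dimension.

The factor two in Theorem 4.9(a) is not essential. Given $a,K>0$, apply Lemma 4.4 with a large constant $k$ and $T=\lfloor4^{-k-1}/\gamma\rfloor$. For small $\gamma$, normalized networks of input width at most $2^{\gamma^{a-1}}$ then have margin mean at most $\gamma^K$.

All our hard instances have margin ratio zero, the best value in [LWZ22]. A good ratio therefore does not by itself supply compressibility.

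The lower bounds concern the $\ell_1$ normalization. They use $\log n=O(D+\log(1/\gamma))$, so the number of input features can be exponential in the depth. This is the usual setting of boosting, where only $\log n$ enters the sample size.

## 5 Proofs

Both lower bounds use the same random tree, which we describe first.

Take a complete $4$-ary tree of height $kT$, with leaves at height $0$. *Block* $j$ consists of the heights $(j-1)T+1,\dots,jT$. Select a height $t_j$ uniformly in each block, independently. Let $s\in\{0,1\}^{kT}$ be the indicator of the selected heights.

Given a bit at the root, assign bits $b_v$ downward.

- A node at an unselected height copies its bit to its four children.
- A node $v$ at a selected height draws a fresh uniform bit $a$. It sets $a'=a$ if $b_v=1$, and $a'=1-a$ otherwise. Its children receive $(a,\,a',\,1-a,\,1-a')$.

In the second case each single child is uniform, whatever $b_v$ is.

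**Lemma 5.1.** Let $\alpha>0$. Suppose that the input contains $s$, and that for each leaf $i$ a network $u_i$ of path norm at most $P$ outputs $\alpha b_i$. Then $kT$ further layers compute $\alpha4^{-k}b_{\rm root}$ with path norm at most $P+\frac23\alpha T$.

*Proof.* Put $\theta_j=\alpha4^{1-j}/2$. For a node $v$ at height $t$ in block $j$, with children $v_1,\dots,v_4$, define
$$u_v=\tfrac12\phi\Big(\frac{u_{v_1}+u_{v_2}}2-\theta_js_t\Big)+\tfrac12\phi\Big(\frac{u_{v_3}+u_{v_4}}2-\theta_js_t\Big).$$
At an unselected height the children have the same nonnegative value, and $u_v$ equals it. At height $t_j$ the children have values $\alpha4^{1-j}b_{v_i}$, by induction. Hence
$$u_v=\alpha4^{-j}\big(aa'+(1-a)(1-a')\big)=\alpha4^{-j}b_v .$$
Each height in block $j$ adds at most $\theta_j$ to the path norm, and $T\sum_j\theta_j\le\frac23\alpha T$. ∎

Our inputs will also contain a coordinate equal to $1$. This coordinate and the $s_t$ are nonnegative, so chains of units with weight $1$ carry them to any layer. The networks constructed in the next two subsections can therefore be taken layered, with the same path norm.

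### 5.1 Proof of Lemma 4.4

Let $y$ be uniform and give the root the bit $(1+y)/2$. Put $\alpha=4^{k+1}\gamma\le1/T$. The input consists of $s$, the constant $1$, and $x_i=\alpha b_i$ for each leaf $i$.

By Lemma 5.1, $u_{\rm root}-\alpha4^{-k}/2$ equals $2\gamma y$ and has path norm at most $1+\frac23+\frac18\le2$. Dividing by $2$ gives $f$.

**Step 1: reduce to few leaves.** Let $g$ be as in the lemma and put $N=T^{2k}$. Consider a node whose weights on the leaf coordinates have total absolute value $\omega>0$. Replace that part of its sum by $\omega$ times the average of $N$ signed coordinates, sampled in proportion to the absolute weights. This changes the sum by at most $\omega\alpha/\sqrt N$ in expected absolute value.

The other weights of the node total at most $1-\omega$. By induction, the resulting normalized network $\hat g$ satisfies
$$\mathbb E|\hat g(x)-g(x)|\le\alpha T^{-k}$$
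on the support of $\mathcal D$. It reads at most $S=\rho N$ leaves.

Fix $\hat g$, and let $p_i$ be the probability that its backward walk from the output ends at leaf $i$. If $x,x'$ differ only on leaves, induction over the nodes gives
$$|\hat g(x)-\hat g(x')|\le\sum_ip_i|x_i-x_i'|. \tag{1}$$

**Step 2: couple the two labels.** Given $s$, define a set $F_v$ of leaves below each node $v$. For a leaf, $F_v=\{v\}$. At an unselected height, $F_v$ is the union of the four sets of the children. At a selected height, it is whichever of $F_{v_1}\cup F_{v_3}$ and $F_{v_2}\cup F_{v_4}$ has smaller $p$-mass.

Flipping the bits in $F_v$ exchanges the laws of the leaves below $v$ given $b_v=0$ and given $b_v=1$. This follows by induction, since at a selected height it amounts to flipping exactly one of $a,a'$. By (1),
$$r(\hat g)\le\frac\alpha2\,\mathbb E\,p(F_{\rm root}).$$

**Step 3: bound the flipped mass.** Let $M_j$ be the sum of $p(F_v)$ over the nodes at height $jT$, so $M_0\le1$. Condition on $t_1,\dots,t_{j-1}$, and suppose $M_{j-1}>0$. Draw a node $v$ at height $(j-1)T$ with probability $p(F_v)/M_{j-1}$. At most $S$ nodes have positive probability.

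Let $V_t$ be its ancestor at height $t$. With $H$ denoting entropy, the chain rule gives
$$\sum_{t\in\text{block }j}H(V_{t-1}\mid V_t)\le\log S .$$
Let $q_t$ be the probability, given $V_t$, that $V_{t-1}$ is the first or third child. If $t_j=t$, then
$$M_j/M_{j-1}=\mathbb E\min\{q_t,1-q_t\}\le\tfrac12H(V_{t-1}\mid V_t),$$
because the binary entropy of $q$ is at least $2\min\{q,1-q\}$. Averaging over $t_j$ and iterating gives $\mathbb EM_k\le(\log S/(2T))^k$.

Since $\log S\ge2$ and $k\ge1$,
$$r(g)\le\alpha T^{-k}+\frac\alpha2\Big(\frac{\log S}{2T}\Big)^k\le\alpha\Big(\frac{\log S}T\Big)^k .$$
Substituting $\alpha$ and $S$ proves the lemma. ∎

### 5.2 Proof of Lemma 4.5

**Step 1: the distribution.** Take $B$ trees that share the same $s$. Let $y$ be uniform, and choose $J\in\{1,\dots,B\}$ uniformly and independently. Root $J$ receives the bit $(1+y)/2$ and the other roots receive $0$.

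Given the bits, draw an independent $\xi_i$ at each leaf. If $b_i=1$, it equals $\frac34$ with probability $\frac14$ and $-\frac14$ otherwise. If $b_i=0$, it has the reflected law. The two laws have the same mean and variance. Set
$$x_i=\xi_i+\tau g_i,\qquad \tau^{-2}=128\ln(2nR),$$
where the $g_i$ are independent standard Gaussians conditioned on $|\tau g_i|\le\frac18$. The input consists of these coordinates, $s$ and the constant $1$.

The function
$$\psi(z)=4\big[\phi(z+\tfrac58)-\phi(z+\tfrac38)-\phi(z+\tfrac18)+\phi(z-\tfrac18)+\phi(z-\tfrac38)-\phi(z-\tfrac58)\big]$$
has path norm $33$ and satisfies $\psi(x_i)=b_i$. Apply Lemma 5.1 with $\alpha=1$, average the $B$ roots, and subtract $4^{-k}/(2B)$. The result equals $y4^{-k}/(2B)$ and has path norm at most $35T$. Dividing by $35T$ gives $f$.

**Step 2: few leaves reveal little.** Fix a set $Q$ of leaves. We claim that any randomized rule that sees only $s$ and $(b_i)_{i\in Q}$ guesses $y$ with probability at most
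$$\frac12+\frac{|Q|}{2R}. \tag{2}$$

Call a leaf *exposed* if it lies in $Q$. A node at an unselected height is exposed if at least one child is. A node at a selected height is exposed if at least two children are.

Given $s$, the law of the observed bits below an unexposed node $v$ does not depend on $b_v$. To see this by induction, note that the four subtrees are independent given the bits of the children. The observations below unexposed children do not depend on those bits. There is at most one exposed child, and only at a selected height, where its bit is uniform.

Now condition on $t_1,\dots,t_{j-1}$. Let $v$ be a node at height $jT$ with $e$ exposed descendants at height $(j-1)T$. The paths from these descendants to $v$ form a tree with at most $e$ branching nodes. The node $v$ is exposed only if one of them has height $t_j$, which has probability at most $e/T$.

The expected number of exposed roots is therefore at most $|Q|/T^k$. So root $J$ is exposed with probability at most $|Q|/R$. For each $(s,J)$ with root $J$ unexposed, the observations are independent of $y$. This proves (2).

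**Step 3: linear measurements reduce to few leaves.** Remove the conditioning on the $g_i$. This changes any probability by at most $2ne^{-1/(128\tau^2)}=1/R$.

Let $A'$ have orthonormal rows spanning the row space of the leaf part of $A$. Then $Ax$ is a function of $s$ and $A'\xi+\tau g'$, where $g'$ is a standard Gaussian vector. The columns $a_i$ of $A'$ satisfy $\sum_i\|a_i\|^2\le\rho$. Put
$$\kappa=\tau R^{-1/3},\qquad Q=\{i:\|a_i\|>\kappa\},$$
so that $|Q|\le\rho/\kappa^2$.

Condition on $y$, $s$ and all the bits. The probability of a correct prediction is $\mathbb E\,\Phi(A'\xi)$, where $\Phi(z)=\mathbb E\,\chi(z+\tau g')$ for an indicator function $\chi$. The third derivative of $\Phi$ along a unit vector $e$ equals
$$\tau^{-3}\,\mathbb E\big[\chi(z+\tau g')\big(\langle g',e\rangle^3-3\langle g',e\rangle\big)\big].$$
By the Cauchy–Schwarz inequality, its absolute value is at most $\sqrt6\,\tau^{-3}$.

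For each $i\notin Q$ in turn, replace $\xi_i$ by an independent variable with the law used for $b_i=1$. The first two moments agree and both variables are bounded by $1$. By Taylor's theorem, the expectation changes by at most $2\cdot\frac{\sqrt6}6\tau^{-3}\|a_i\|^3\le\tau^{-3}\|a_i\|^3$. The total change is at most $\rho\kappa/\tau^3$.

After the replacements, (2) applies. The original success probability thus exceeds $\frac12$ by at most
$$\frac\rho{2\kappa^2R}+\frac{\rho\kappa}{\tau^3}+\frac1R=\frac{192\,\rho\ln(2nR)}{R^{1/3}}+\frac1R\le\frac{200\,\rho\ln(2nR)}{R^{1/3}} .\qquad∎$$

### 5.3 Proof of Lemma 4.6

Give each source the interval $I_u=[-1,1]$. At a unit, write $\sum_uw_{vu}I_u=[-a_v,b_v]$ and set $I_v=[0,b_v]$. All these intervals contain $0$, and $z_v\ge-a_v$ for every input. Their lengths satisfy
$$|I_v|+a_v=\sum_u|w_{vu}||I_u| .$$
By telescoping, the expected sum of the $a_v$ along the backward walk is at most $2$, from any starting node.

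Put $\eta=\epsilon/2$ and $p_v=a_v/(a_v+\eta)$. Replace the activation at $v$ by
$$\phi_v(z)=(1-p_v)z+p_v\phi(z),$$
and denote the new values by $\tilde z_v,\tilde o_v$. They lie in $[-1,1]$.

We claim that $|\tilde o_v-o_v|\le\eta$. By induction $|\tilde z_v-z_v|\le\eta$, so $\tilde o_v\le\phi(\tilde z_v)\le o_v+\eta$. Also $\tilde o_v\ge\phi_v(z_v-\eta)$. If $z_v\ge0$, this is at least $o_v-\eta$. If $z_v<0$, it is at least $-(1-p_v)(a_v+\eta)=-\eta$. The claim follows.

Mark each unit on the walk independently with probability $p_v$, and let $M$ count the marks. From any start, $\mathbb EM\le2/\eta$. Thus $\Pr[M\ge K]\le\frac12$ for $K=\lceil4/\eta\rceil$. Restarting after every $K$ marks gives $\Pr[M\ge lK]\le2^{-l}$.

Set $o^{(-1)}=0$ everywhere. For $j\ge0$, let $o^{(j)}=o$ on sources, and at units let
$$o_v^{(j)}=(1-p_v)\sum_uw_{vu}o_u^{(j)}+p_v\,\phi\Big(\sum_uw_{vu}o_u^{(j-1)}\Big).$$
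Induction on $j$ and on the nodes gives $o_v^{(j)}\in\mathcal F_j$. It also gives $|o^{(j)}_v-\tilde o_v|\le\Pr_v[M>j]$, where the walk starts at $v$. Take $j=K\lceil\log(1/\eta)\rceil$ and apply the output weights. The total error is at most $2\eta=\epsilon$. ∎

### 5.4 Proof of Lemma 4.7

We evaluate the network in $O(\log(1/\epsilon))$ rounds. Each round solves two linear recursions, and these can be unrolled in small depth.

**Step 1: approximate solutions.** Fix $x$. For $h>0$, an *$h$-solution* consists of numbers $U_v,\mu_v$ at the units, with $U_u=o_u$ at the sources, such that
$$U_v=\sum_uw_{vu}U_u+\mu_v,\qquad\mu_v\ge0, \tag{3}$$
$$U_v\ge-16h, \tag{4}$$
$$\mu_v>0\ \Longrightarrow\ U_v\le-12h. \tag{5}$$

Any $h$-solution satisfies $|U_v-o_v|\le16h$. Indeed, by induction the sum in (3) is within $16h$ of $z_v$. So (3) and (4) give $U_v\ge o_v-16h$. If $\mu_v=0$, then $U_v\le z_v+16h\le o_v+16h$. Otherwise $U_v\le0\le o_v$.

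Taking $\mu=0$ gives a $1$-solution, with every $U_v\in\mathcal F_0$.

**Step 2: one round turns $h$ into $h'=15h/16$.** Consider families $X=(X_v^+,X_v^-)$ that vanish on sources. Define
$$(\mathsf KX)_v^\pm=\sum_{u:\,w_{vu}>0}w_{vu}X_u^\pm+\sum_{u:\,w_{vu}<0}|w_{vu}|X_u^\mp .$$
This is an averaging operator, and
$$(\mathsf KX)_v^+-(\mathsf KX)_v^-=\sum_uw_{vu}(X_u^+-X_u^-). \tag{6}$$

Given an $h$-solution, put
$$\pi_v=\min\{1,\phi(-U_v/h-13)\},\qquad\kappa_v=\min\{1,2\mu_v/h\}.$$
Define $V$ by
$$V_v^+=\pi_v+(1-\pi_v)(1-\kappa_v)(\mathsf KV)_v^+,\qquad V_v^-=(1-\pi_v)(\mathsf KV)_v^- . \tag{7}$$
Its values lie in $[0,1]$. Put
$$\tilde q_v=\kappa_v(\mathsf KV)_v^+,\qquad q_v=\min\{\mu_v/h,\tilde q_v\}.$$
Since $\tilde q_v\le2\mu_v/h$, we have $\tilde q_v/2\le q_v\le\tilde q_v\le1$. Define $Z$ by
$$Z_v^+=\pi_v+(1-\pi_v)\big((\mathsf KZ)_v^+-q_v\big),\qquad Z_v^-=(1-\pi_v)(\mathsf KZ)_v^- . \tag{8}$$
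Here $\pi_v$ raises units that are too low, and $q_v$ removes part of $\mu_v$ from units that might rise too far.

Equation (7) is (8) with $\tilde q$ in place of $q$. Induction over the units, using the two bounds on $q$, gives
$$0\le V\le Z\le\tfrac12(1+V)\le1. \tag{9}$$
For example, the upper bound in the plus coordinate is
$$Z_v^+\le\pi_v+\tfrac12(1-\pi_v)\big(1+(\mathsf KV)_v^+-\tilde q_v\big)=\tfrac12(1+V_v^+).$$

Now set
$$U_v'=U_v+h(Z_v^+-Z_v^-),$$
$$\mu_v'=\mu_v-h(1-\pi_v)q_v+h\pi_v\big(1-(\mathsf KZ)_v^++(\mathsf KZ)_v^-\big).$$
We check that this is an $h'$-solution.

*Condition (3).* The equality follows from (6) and (8). Nonnegativity follows from (9) and $hq_v\le\mu_v$.

*Condition (4).* If $\pi_v=1$, then $U_v'=U_v+h\ge-15h$. Otherwise $U_v>-14h$, so again $U'_v\ge-15h=-16h'$.

*Condition (5).* If $\pi_v>0$, then $U_v<-13h$, so $U_v'<-12h\le-12h'$. Suppose that $\pi_v=0$ and $\mu_v'>0$. Then $\mu_v>0$ and $\tilde q_v<\mu_v/h$. If $\kappa_v=1$, then $V_v^+=0$. Otherwise $\kappa_v=2\mu_v/h$, which forces $V_v^+\le(\mathsf KV)_v^+<\frac12$. In both cases (9) gives $Z_v^+\le\frac34$. Hence
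$$U_v'\le-12h+\tfrac34h=-12h' .$$

After $K=O(\log(1/\epsilon))$ rounds we have $16h\le\epsilon/2$.

**Step 3: the rounds have small depth.** We now regard all quantities as functions of $x$. Say that a function has *cost* at most $j$ if it lies in the uniform closure of $2^j\mathcal F_j$.

Negation and convex combinations do not raise the cost. Sums of two functions, multiplication by a bounded constant, $\phi$ and $\min$ raise it by $O(1)$. So does the product of two functions with values in $[-1,1]$. For this, use $ab=(\frac{a+b}2)^2-(\frac{a-b}2)^2$ and
$$z^2=2\int_0^1\big(\phi(z-t)+\phi(-z-t)\big)\,dt\qquad(|z|\le1).$$

The *level* of a unit is the largest number of units on a path ending at it. Divide the levels into consecutive groups of
$$T=2+\lfloor d/\log(1/\epsilon)\rfloor$$
levels. There are at most $1+\log(1/\epsilon)$ groups.

Both (7) and (8) have the form $X_a=\beta_a+\alpha_a(\mathsf KX)_a$ on pairs $a=(v,\pm)$, with $|\alpha_a|,|\beta_a|,|X_a|\le1$. Run the Markov chain $a_0=a,a_1,\dots$ with transition operator $\mathsf K$. Stop at the first time $\tau\le T$ at which it reaches a lower group or a source. Then
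$$X_a=\mathbb E\Big[\sum_{i<\tau}\beta_{a_i}\prod_{l<i}\alpha_{a_l}+X_{a_\tau}\prod_{l<\tau}\alpha_{a_l}\Big].$$
The law of the chain does not depend on $x$, so the expectation is a convex combination. The bracket is a sum of at most $T+1$ products of at most $T+1$ factors. Evaluating it with balanced binary trees adds $O(\log T)$ to the largest cost of a factor.

Let $\Gamma(i,j)$ be the largest cost of $U/h$, $\mu/h$, $V$ and $Z$ at units in the first $j$ groups, over the first $i$ rounds. A round applies two such recursions and a bounded number of the other operations. Therefore
$$\Gamma(i,j)\le\max\{\Gamma(i-1,j),\Gamma(i,j-1)\}+O(\log T),$$
with $\Gamma(0,j)=\Gamma(i,0)=0$. This gives $\Gamma(i,j)=O((i+j)\log T)$.

Since $h\le1$, the final values $U_v$ have cost $O(\log(1/\epsilon)\log T)$. Applying the output weights gives a function of that cost within $\epsilon/2$ of $f$. The remaining $\epsilon/2$ removes the closure. ∎

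### 5.5 Proofs of Theorem 4.3 and Lemma 4.8

Write $f=\mathbb E\zeta$ for a random atom $\zeta$.

For Theorem 4.3, average $N$ independent atoms. The root mean square error is at most $N^{-1/2}$. Approximate the function inside each sampled unit recursively. By Minkowski's inequality the errors add to at most $(d+1)N^{-1/2}$. The network is normalized and has at most $N+\dots+N^{d+1}$ weights.

For Lemma 4.8, use induction on $j$. For each $l\ge1$, an atom $\zeta$ has a random approximation $\zeta_l$ with root mean square error at most $2^{-l}$ and size at most $2^{11j+1}8^l$. Sources are exact, and for $\pm\phi(g)$ we use the induction hypothesis on $g$. Let $\zeta_0=0$, which has error at most $1$.

Put $I=i+1$. For $l=1,\dots,I$, average $N_l=9\cdot6^{I-l}$ independent copies of $\zeta_l-\zeta_{l-1}$, using the same atom within each copy. Let $\hat f$ be the sum of these independent averages.

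Its bias is at most $2^{-I}$. Since $\mathbb E(\zeta_l-\zeta_{l-1})^2\le9\cdot4^{-l}$, its variance is at most
$$\sum_{l\le I}4^{-l}6^{l-I}\le3\cdot4^{-I}.$$
The mean square error is thus at most $4^{-i}$. The size is at most
$$\sum_{l\le I}2N_l\,2^{11j+1}8^l\le1152\cdot2^{11j}8^i\le2^{11(j+1)}8^i .\qquad∎$$

### 5.6 Proof of Theorem 4.9

(a) Apply Lemma 4.4 with $k=1$ and $T=\lfloor D/16\rfloor$. If $r(g)\ge\gamma/2$, then
$$\log\rho\ge T/32-2\log T\ge cD .$$

(b) By Lemma 4.6, at the price of error $\gamma/4$ we may assume that the depth is $d'=O(D\log(1/\gamma))$. Apply Theorem 4.3 with $N=\lceil(4(d'+1)/\gamma)^2\rceil$, so that $\log N=O(\log(1/\gamma))$. Integrate over $\mathcal D$ and fix a realization whose squared error is at most its mean. ∎

### 5.7 Proof of Theorem 4.10

Write $\ell=\log(1/\gamma)$, which we may assume is large.

(a) Apply Lemma 4.5 with $B=\lfloor\gamma^{-1/2}\rfloor$. If $D\le\ell$, take $k=0$ and $T=1$. Otherwise take
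$$k=\lfloor\ell/8\rfloor,\qquad T=\min\{\lfloor(d-1)/k\rfloor,\,2^k\}. \tag{10}$$
In both cases $kT+1\le d$ and $70BT4^k\le70\gamma^{-7/8}\le1/\gamma$. We can therefore scale $f$ down to margin exactly $\gamma$.

In the first case $\Lambda\le2$. In the second, $\lfloor(d-1)/k\rfloor\ge d/\ell$ and $2^k\ge\gamma^{-1/9}$, so $T\ge(D/\ell)^{1/9}$. In both cases
$$\log R=\log B+k\log T=\Omega(\ell\Lambda).$$
Moreover $\ln(2nR)=O(\ell T)$. Here $\ell=B^{o(1)}$, and either $T=1$ or $T\le R^{1/k}$ with $k$ large. Thus $200\ln(2nR)\le R^{1/12}$. For $\rho\le R^{1/8}$, the error is at least $\frac12-R^{-1/8}$.

(b) Put $\epsilon=\gamma/6$. If $d\le1/\gamma$, apply Lemma 4.7. Otherwise apply Lemma 4.6 first, and note that then $\Lambda=\Theta(\ell)$. In either case $f$ is uniformly within $2\epsilon$ of $2^jf'$, with $f'\in\mathcal F_j$ and $j=O(\ell\Lambda)$.

Apply Lemma 4.8 to $f'$ with $i=j+\lceil\log(1/\epsilon)\rceil$, and multiply the output by $2^j$. Integrate over $\mathcal D$ and fix a good realization. Its error is at most $3\epsilon$ and its size is $2^{O(\ell\Lambda)}$. ∎

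## 6 Optimizing the margin on a finite sample

The lower bounds so far concern population margins. Theorem 4.2 transfers them to the training problem. Call $g\in\mathcal H_d$ *nearly optimal* if its minimum training margin is at least half of the supremum over $\mathcal H_d$, with all widths allowed.

**Theorem 6.1.** For every sufficiently large $m$, each of the following holds for some $n$, $d$ and $\mathcal D$, with probability at least $1-1/m$ over $m$ examples.

(a) Every nearly optimal network has test error at most $0.01$ and at least $2^{cm^{1/3}}$ first-layer neurons.

(b) Every nearly optimal network has test error $O(m^{-1/8})$. Every predictor $G(Ax)$ in which $A$ has at most $m^{c\log m}$ rows has test error at least $\frac12-\frac1m$.

*Proof.* (a) Apply Lemma 4.4 with $k=1$, $T=d=\lfloor c_0m^{1/3}\rfloor$ and $\gamma=1/(16T)$. In Theorem 4.2 with $\delta=1/m$, we have $\Delta=O(\sqrt{T/m})$. So $\Delta\le\gamma/200$ if $c_0$ is small enough.

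A nearly optimal $g$ has all training margins at least $\gamma/2$. Hence $L_0(g)\le2\Delta/\gamma\le0.01$ and $r(g)\ge\gamma/4$. Lemma 4.4 now gives $\log\rho\ge T/64-2\log T$.

(b) Put $\gamma=m^{-1/3}$ and use the instance (10) with $T=2^k$ and $d=kT+1$. Then $d+\ln n=O(\gamma^{-1/4})$, so $\Delta/\gamma=O(m^{-1/8})$. This bounds the test error as in (a). Finally, $\log R=\Omega(\log^2m)$, and Subsection 5.7 gives the second assertion. ∎

The width bound in (a) uses only $\widehat r(g)\ge\gamma/2$. It therefore also applies to any margin distribution objective that achieves this training mean. In (b), margin maximization learns the task. Yet no pruning, low-rank factorization or distillation to polynomial input width retains a noticeable advantage over guessing.

## 7 Conclusion

For shallow models, a large margin means that a small model would have done as well. For deep networks normalized by the path norm, this is false even when the margin variance is zero. At unrestricted depth, keeping margin $\gamma$ costs $2^{\widetilde\Theta(1/\gamma)}$ weights in the worst case, and keeping only the accuracy costs $2^{\Theta(\log^2(1/\gamma))}$. Margin bounds can thus certify networks that have no accurate replacement of size polynomial in the sample size. It remains open whether similar separations hold in polynomial input dimension, and whether architectures that choose their measurements after seeing part of the input can always avoid them.

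## References

- [AGNZ18] S. Arora, R. Ge, B. Neyshabur, Y. Zhang. Stronger generalization bounds for deep nets via a compression approach. ICML, 2018.
- [Bar93] A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. IEEE Trans. Inf. Theory, 1993.
- [Bar98] P. Bartlett. The sample complexity of pattern classification with neural networks. IEEE Trans. Inf. Theory, 1998.
- [BFT17] P. Bartlett, D. Foster, M. Telgarsky. Spectrally-normalized margin bounds for neural networks. NeurIPS, 2017.
- [BK19] A. Barron, J. Klusowski. Complexity, statistical risk, and metric entropy of deep nets using total path variation. arXiv:1902.00800.
- [Bre99] L. Breiman. Prediction games and arcing algorithms. Neural Computation, 1999.
- [CDF+19] W. Czerwiński, L. Daviaud, N. Fijalkow, M. Jurdziński, R. Lazić, P. Parys. Universal trees grow inside separating automata. SODA, 2019.
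- [CG18] Y. Chen, D. Goldberg. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227.
- [DG24] A. Daniely, E. Granot. On the sample complexity of two-layer networks: Lipschitz vs. element-wise Lipschitz activation. ALT, 2024.
- [EMWW20] W. E, C. Ma, S. Wojtowytsch, L. Wu. Towards a mathematical understanding of neural network-based machine learning. CSIAM Trans. Appl. Math., 2020.
- [EW20] W. E, S. Wojtowytsch. On the Banach spaces associated with multi-layer ReLU networks. CSIAM Trans. Appl. Math., 2020.
- [Gil08] M. Giles. Multilevel Monte Carlo path simulation. Operations Research, 2008.
- [GRS18] N. Golowich, A. Rakhlin, O. Shamir. Size-independent sample complexity of neural networks. COLT, 2018. arXiv:1712.06541.
- [GT90] A. Goldberg, R. Tarjan. Finding minimum-cost circulations by successive approximation. Math. Oper. Res., 1990.
- [GZ13] W. Gao, Z.-H. Zhou. On the doubt about margin explanation of boosting. Artificial Intelligence, 2013.
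- [HJTW21] D. Hsu, Z. Ji, M. Telgarsky, L. Wang. Generalization bounds via distillation. ICLR, 2021.
- [JGHG22] A. Jacot, E. Golikov, C. Hongler, F. Gabriel. Feature learning in $L_2$-regularized DNNs. NeurIPS, 2022.
- [KP02] V. Koltchinskii, D. Panchenko. Empirical margin distributions and bounding the generalization error of combined classifiers. Ann. Statist., 2002.
- [LWZ22] S.-H. Lyu, L. Wang, Z.-H. Zhou. Improving generalization of deep neural networks by leveraging margin distribution. Neural Networks, 2022.
- [NN26] J. Nakhleh, R. Nowak. Deep neural variation spaces: a unifying perspective on depth and complexity. arXiv:2607.05546.
- [NTS15] B. Neyshabur, R. Tomioka, N. Srebro. Norm-based capacity control in neural networks. COLT, 2015.
- [RSSZ07] S. Rosset, G. Swirszcz, N. Srebro, J. Zhu. $\ell_1$ regularization in infinite dimensional feature spaces. COLT, 2007.
- [SFBL98] R. Schapire, Y. Freund, P. Bartlett, W. S. Lee. Boosting the margin. Ann. Statist., 1998.
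- [SW23] Y. Syed, G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. ICML, 2023.
- [WLLM19] C. Wei, J. Lee, Q. Liu, T. Ma. Regularization matters: generalization and optimization of neural nets v.s. their induced kernel. NeurIPS, 2019.
- [WWZ26] H.-Y. Wang, M. Wang, L. Ziyin. Width-independent compressibility of deep neural networks. arXiv:2608.21752.
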